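\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\sM}{\ensuremath{\mathsf{M}}}
\newcommand{\sS}{\ensuremath{\mathsf{S}}}
\newcommand{\sX}{\ensuremath{\mathsf{X}}}
\newcommand{\sI}{\ensuremath{\mathsf{I}}}
\newcommand{\wts}{\mathit{wts}}
\newcommand{\pts}{\mathit{pts}}
\newcommand{\dts}{\mathit{dts}}
\newcommand{\now}{\mathit{now}}
\newcommand{\mk}{\mathit{mark}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\Ld}{\mathit{Ld}}
\newcommand{\St}{\mathit{St}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Traffic Cost of Cache Coherence without Invalidations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tardis protocol replaces sharer lists and invalidations by timestamps and renewals. We determine what such a replacement must cost in worst-case traffic relative to a full-map directory. Consider $N$ private caches of $K$ lines and a shared cache with $A\ge\max\{N,K\}$ lines, $B$ independent banks and $s$ bits per line. Transactions are atomic, private caches keep $O(1)$ words per resident line, and a bank can query only the requester and the owner of a line. When a bank is too small to track the sharers, the optimal overhead of a sequentially consistent protocol without invalidations is
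\[
\min\{K,\;B+\sqrt A,\;B+N/s\},
\]
up to factors polynomial in the word size. A new protocol with $O(1)$ timestamps per line attains the square-root term. With few banks, the lower bound holds even if invalidations are allowed. In comparison, the core Tardis protocol has overhead $\Omega(K)$ under every per-line lease policy, and the best linearizable protocol in the same setting has overhead $\Theta(1+N/s)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Tardis~\cite{tardis} is a cache coherence protocol that orders memory operations in logical time. A store does not invalidate the shared copies of a line. Instead, each copy carries a logical lease, and its holder asks for a renewal when the lease runs out. An owner ID and two timestamps thus take the place of the $N$-bit sharer vector of a full-map directory~\cite{censier}. Yu, Vijayaraghavan and Devadas~\cite{proof} proved that the protocol is sequentially consistent and free of deadlock and livelock.

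Their proof allows arbitrary leases and does not bound the number of renewals. The designers of Tardis named renewals as its main disadvantage and left the pathological cases to future work~\cite[Section IV-A]{tardis}. Lease predictors were later evaluated by simulation~\cite{tardis2}. To our knowledge, the question behind the protocol has remained open: once the sharer vector is given up, how close can traffic stay to that of a full-map directory?

We answer this question for worst-case workloads. The \emph{overhead} of a protocol is the number of words it sends per miss of a full-map directory on the same workload. Table~\ref{tab:results} gives the optimal overhead for three classes of protocols.

\begin{table}[h]
\caption{Optimal overhead when storage is scarce (Definition~\ref{def:scarce}). The notation $\widetilde\Theta$ hides factors polynomial in the word size $w$.}
\label{tab:results}
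\begin{center}
\begin{tabular}{|l|l|}
\hline
Protocol class & Optimal overhead\\ \hline
Sequentially consistent, no invalidations & $\widetilde\Theta(\min\{K,\,B+\sqrt A,\,B+N/s\})$\\
Sequentially consistent, invalidations allowed, $B=1$ & $\widetilde\Theta(\min\{K,\,\sqrt A,\,1+N/s\})$\\
Linearizable, invalidations allowed & $\Theta(1+N/s)$\\ \hline
\end{tabular}
\end{center}
\end{table}

For example, let $N=K=A$ and $B\le\sqrt N$, with $\Theta(\log N)$ bits per word and per line. Tardis has overhead $\Omega(N)$ with any per-line lease predictor. Every linearizable protocol, meaning one that orders operations in physical time, has overhead $\Omega(N/\log N)$. Our protocol achieves $O(\sqrt{N\log N})$, and no protocol in the model can beat $\Omega(\sqrt N/\log^2N)$. Logical time therefore gives a polynomial saving over physical time, but it cannot match the directory.

The protocol divides copies by age. Young copies are renewed one at a time. Old copies are renewed together, by a report of the long-lived values that have been overwritten. Each cache sets the dividing age from its own recent history, so the shared cache keeps nothing about its readers. The matching lower bound shows that sequential consistency forces the two caches to solve set disjointness repeatedly.

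The lower bounds allow arbitrary encodings, computation and error-free randomization. They do not cover protocols that query sharers, such as linked-list directories~\cite{sci}. The $\sqrt A$ and $N/s$ lower bounds also assume that a private cache keeps $O(1)$ words per resident line. All protocols here are specified with atomic transactions, without the message buffers of~\cite{proof}.

Section~\ref{sec:model} gives the model, the main theorem and the protocol. Section~\ref{sec:correct} proves sequential consistency, Section~\ref{sec:upper} bounds the traffic, and Section~\ref{sec:lower} proves the lower bounds. Earlier work is discussed in Section~\ref{sec:related} and open questions in Section~\ref{sec:conclusion}.

\section{Model and Coherence Protocol}\label{sec:model}

\subsection{System Description}

There are $N$ processors, each with a private L1 cache of capacity $K$. A shared L2 cache holds all $A$ addresses and is split into $B$ banks of $A/B$ addresses each. Throughout, $2\le N\le A$ and $2\le K\le A$. A word has $w\ge4\log(NA)$ bits, and logarithms are binary. Each address holds one word, initially $0$.

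A \emph{workload} is a sequence of loads, stores and evictions, each naming a processor and an address. Its order is \emph{physical time}. It has fewer than $2^{w-1}$ operations, which corresponds to the assumption in~\cite{proof} that timestamps do not overflow. An address is \emph{resident} at processor $p$ if $p$ has loaded or stored it and has not evicted it since. Only resident addresses are evicted, and at most $K$ are resident at any processor. The \emph{owner} of an address is the processor that last stored to it, provided it has not evicted the address since.

Operations are served one at a time. To serve an operation of $p$ on $a$, the L1 of $p$ either acts alone or contacts the bank of $a$. That bank may exchange any finite number of messages with $p$ and with the owner of $a$. It may also \emph{push} messages to any other L1, which does not reply. No other bank takes part. Messages are nonempty sequences of words and are delivered immediately, one at a time, so pushes need no acknowledgement. A protocol is \emph{invalidation-free} if it never pushes.

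Each step of a component is determined by its own state, the operation or message it has just received (with the sender's identity), and a random string shared by all components. Local computation is free. Between operations, the state of a bank has $sA/B$ bits, data included, where $s\ge8w$ is an integer. The state of an L1 with $r$ resident addresses has $\lambda w(r+1)$ bits, for a fixed integer $\lambda\ge10$. Hidden constants depend only on $\lambda$.

Pushes can express invalidation, update, multicast and broadcast. The core Tardis protocol of~\cite{proof}, with downgrades triggered by evictions, is invalidation-free. It has $B=A$, since each of its transactions touches one L2 line. This remains true for any \emph{per-line lease policy}, that is, any rule that chooses leases from the history of the line and from whatever the requester sends.

\begin{definition}[Consistency]
A protocol is \emph{sequentially consistent} (SC)~\cite{lamport} if, for every workload and random string, the loads and stores have a total order $<_m$ satisfying two rules.

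\textbf{Rule 1:} $<_m$ extends the program order of each processor.

\textbf{Rule 2:} A load of $a$ returns the value of the last store to $a$ before it in $<_m$, or $0$ if there is none.

The protocol is \emph{linearizable} if physical time is always such an order.
\end{definition}

\subsection{Overhead and Main Theorem}

The benchmark is the full-map MSI directory. It gives each processor a state \sM, \sS\ or \sI\ for each address, initially \sI. A load in \sI\ is a miss; it moves the requester and any \sM\ holder to \sS. A store outside \sM\ is a miss; it moves the requester to \sM\ and everyone else to \sI. An eviction moves the requester to \sI. Let $\dir(\sigma)$ be the number of misses on workload $\sigma$. The directory sends $\Theta(\dir(\sigma))$ words, because each invalidation or write-back can be charged to an earlier miss.

\begin{definition}[Overhead]
The \emph{overhead} of a protocol is the least $\rho\ge1$ such that, on every workload $\sigma$, the expected number of words sent is at most $\rho\cdot\dir(\sigma)$.
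\end{definition}

If each bank has room for a copy of all $NK$ L1 tags, it can simulate the directory with constant overhead. We are interested in the opposite case.

\begin{definition}[Scarce Storage]\label{def:scarce}
Storage is \emph{scarce} if $NK\ge800\,s\max\{N,A/B\}$.
\end{definition}

In words, the L1s together have many more lines than one bank has bits, and one L1 has many more lines than one L2 line has bits.

\begin{theorem}[Main Theorem]\label{thm:main}
In the model above, let $\mu=\min\{K,\sqrt A,N/s\}$.
\begin{enumerate}
\item Some deterministic invalidation-free SC protocol has overhead $O(w\min\{K,B+\mu\})$.
\item Every invalidation-free SC protocol has overhead $\Omega(\min\{K,B\})$, even with unlimited storage.
\item If storage is scarce, every SC protocol, with or without pushes, has overhead $\Omega(\mu/w^2)$.
\item If storage is scarce, the optimal overhead of a linearizable protocol is $\Theta(1+N/s)$.
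\end{enumerate}
\end{theorem}

Since $\min\{K,B+\mu\}\le\min\{K,B\}+\mu$, Parts 2 and 3 match Part 1 within a factor $O(w^3)$ when storage is scarce. If also $B\le\max\{1,\mu\}$, pushes can gain at most that factor. Part 2 with $B=A$ gives the $\Omega(K)$ bound for Tardis.

\subsection{System Components}

We now define the \emph{aging protocol}. It assumes $A/B\ge w$ and uses the parameter $\tau=\lceil\sqrt{A/w}\,\rceil$. The lines of each bank are divided into $\lceil A/(Bw)\rceil$ \emph{groups} of at most $w$ lines. Table~\ref{tab:components} lists the state. Initially all timestamps are $0$, the owner fields are clear and the L1s are empty.

\begin{table}[h]
\caption{Components of the aging protocol.}
\label{tab:components}
\begin{center}
\begin{tabular}{|l|l|}
\hline
Component & Fields\\ \hline
Bank & a clock $\now$\\
L2 line & data, owner, $\wts$\\
L2 group $G$ & $\dts[G][j]$ for $0\le j<w$\\
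L1 copy & address, state (\sM, \sS\ or expired \sX), data, $\wts$\\
L1 record for a bank & a bit \textit{fresh}, $\pts$, a counter, two saved times\\ \hline
\end{tabular}
\end{center}
\end{table}

A \emph{version} of a line is born when a store obtains the \sM\ state. It is \emph{current} until the next version is born, at which point it \emph{dies}. The initial version is born at time $0$. The field $\wts$ is the birth time of a version on its bank's clock. The field $\dts[G][j]$ is the latest death time in $G$ of a version that lived for at least $2^j$ ticks.

An L1 keeps a record for a bank only while it holds a copy from that bank. The lifetime of a record is a \emph{session}. Some requests, defined below, are \emph{syncs}. Let $t_1<t_2<\cdots$ be the bank's clock values at the syncs of a session, and put $t_i=0$ for $i\le0$. Before sync $i$, the record provides $\pts=t_{i-1}$ and $\mk=t_{\tau(\lfloor i/\tau\rfloor-1)}$. Thus
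\begin{equation}\label{eq:mark}
t_{i-2\tau}\le\mk\le t_{i-\tau}.
\end{equation}
To compute $\mk$, the record counts syncs and saves the last two times whose index is a multiple of $\tau$.

A group has $w$ timestamps for up to $w$ lines. In total, a bank uses at most six words per line and an L1 at most nine words per resident line.

\subsection{Protocol Specification}

An L1 handles processor operations by three rules.

\textbf{1. Hit.} A load or store to a copy in \sM\ is performed locally. So is a load of a copy in \sS, provided the record for its bank is fresh.

\textbf{2. Request.} Any other load or store is sent to the bank. The request carries the copy's $\wts$ (or $\bot$ if there is no copy) and the values \textit{fresh}, $\pts$ and $\mk$. If there is no record, one is first created, not fresh.

\textbf{3. Evict.} If the copy is in \sM, its data is written back and the bank clears the owner field. The copy is deleted. The record is deleted if this was its last copy.

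\medskip
The bank applies the next four rules, in order, to a request from $p$.

\textbf{4. Classify.} A load whose $\wts$ equals that of the L2 line is a \emph{renewal}. Any other request is a \emph{miss}. A request is a \emph{sync} if it is a miss or its record is not fresh. A sync increments $\now$.

\textbf{5. Recall.} On a miss, if the owner field is set, the owner writes its data back and moves its copy to \sS. The field is cleared.

\textbf{6. NewVersion.} On a store miss to a line of group $G$, set $\dts[G][j]:=\now$ for every $j$ with $2^j\le\now-\wts$, using the L2 line's $\wts$. Then set that $\wts$ to $\now$ and the owner field to $p$.

\textbf{7. Respond.} Return the classification and the line's data and $\wts$. On a sync, also return $\now$, the least $j$ with $2^j>\now-\mk$, and a \emph{report}. The report lists every group $G$ of the bank with $\dts[G][j]>\pts$. For each, it gives a $w$-bit mask that \emph{flags} the lines of $G$ with $\wts>\pts$.

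\medskip
The L1 completes the operation with one more rule.

\textbf{8. Install.} After a miss, first mark all records as not fresh. After a sync, move an \sS\ copy from this bank to \sX\ if it is flagged or \emph{young}, where young means that the copy has $\pts-\wts<2^j$. Then enter the sync in the record, setting $\pts:=\now$, and mark the record fresh. Finally, after any request, install the requested line, in \sS\ for a load and in \sM\ for a store, and perform the operation.

\medskip
A set owner field always names the last processor to store, and that processor has not evicted the line. Rule 5 is therefore allowed by the model, and the protocol is invalidation-free. As in the core Tardis protocol, a processor that never misses may keep reading an old value. It can catch up by evicting and reloading any line.

\section{Proof of Correctness}\label{sec:correct}

\begin{theorem}\label{thm:sc}
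The aging protocol is sequentially consistent.
\end{theorem}

The proof moves each operation back in time to the latest miss of its processor. We need one invariant about data and two about timestamps.

\subsection{Basic Lemma}

Each store miss advances the clock, so different versions of a line have different $\wts$. A request is therefore a renewal exactly when it is a load and the requester holds a copy of the current version.

\begin{lemma}\label{lem:basic}
While the creator of a version holds it in \sM, the version is current and no other L1 has a copy of it. Afterwards its value never changes, and all its \sS\ and \sX\ copies hold this final value. The final value of the initial version is $0$.
\end{lemma}

\begin{proof}
A version is born with a single copy, in \sM. While that copy stays in \sM, any request for the line comes from an L1 without the matching $\wts$. It is thus a miss, and it recalls the line before anything is copied or a new version is born. Both recall and eviction leave the final value in the bank, from which all later copies are made. A new \sM\ copy always belongs to a new version.
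\end{proof}

\subsection{Timestamp Lemmas}

\begin{lemma}\label{lem:sync}
A copy in \sS\ or \sM\ belongs to the version that was current at the end of its L1's latest sync with its bank.
\end{lemma}

\begin{proof}
We use induction on the operations. Every copy was fetched by a miss, which is a sync. If its version is current now, it was current at every sync since the fetch. This covers copies in \sM\ and copies just installed or renewed. A recall changes neither the version of the owner's copy nor the owner's latest sync.

It remains to consider a copy that stays in \sS\ through a sync. By induction it was current at the previous sync, at time $\pts$. Suppose that it has since died, at time $v>\pts$. The copy is not young, so
\[
v-\wts>\pts-\wts\ge2^j .
\]
Rule 6 therefore set $\dts[G][j]$ to $v$ for its group $G$, and this field never decreases. The L2 line's $\wts$ is also at least $v$. Hence $G$ is reported and the line is flagged, a contradiction.
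\end{proof}

For a load or store $X$, let $e(X)$ be the latest miss of the same processor at or before $X$. It exists because the first access of each processor is a miss.

\begin{lemma}\label{lem:miss}
The version used by $X$ was current at the end of $e(X)$.
\end{lemma}

\begin{proof}
The copy was fetched by $e(X)$ or by an earlier miss, and a version is current for an interval of physical time. So it suffices to find a moment, at or after the end of $e(X)$, when the version is current. If $X$ is a request or a hit in \sM, the end of $X$ is such a moment. If $X$ is a hit in \sS, the record is fresh. By Rule 8, the latest sync with that bank is then $e(X)$ or later, and Lemma~\ref{lem:sync} applies.
\end{proof}

\begin{proof}[Theorem~\ref{thm:sc} Proof]
Let $<_m$ sort loads and stores by the physical time of $e(X)$, breaking ties by the physical time of $X$. This extends program order. By Lemma~\ref{lem:miss}, the accesses to one address appear in $<_m$ version by version, in order of birth. The initial version has only loads, and they return $0$.

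Consider a version created by processor $q$. Call an access \emph{owned} if $q$ makes it while holding this version in \sM. The owned accesses begin with a store, include all stores to the version, and act on one copy in program order. By Lemma~\ref{lem:basic}, every other access $X$ to the version is a load that returns the final value. It remains to show that $X$ follows all owned accesses in $<_m$.

If $q$ makes $X$, this follows from program order. Otherwise, the processor of $X$ fetched its copy by a miss physically later than every owned access $Y$. Then $e(X)$ is later than $e(Y)$, and so $Y<_mX$.
\end{proof}

\section{Traffic Upper Bounds}\label{sec:upper}

\subsection{The Square-Root Bound}

\begin{theorem}\label{thm:upper}
If $A/B\ge w$, the aging protocol has overhead $O(B+\sqrt{Aw})$.
\end{theorem}

We count misses, syncs, reported groups and the remaining renewals in turn.

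\begin{lemma}\label{lem:count}
The protocol has at most $\dir(\sigma)$ misses on workload $\sigma$.
\end{lemma}

\begin{proof}
Fix $p$ and $a$. The first access of $p$ to $a$ is a miss in both protocols. For consecutive misses $e',e$ of $p$ on $a$, we find a directory miss of $p$ on $a$ in the interval $(e',e]$.

Let $e$ be a store. If the directory had $p$ in \sM, then since the last store of $p$ to $a$, nobody else would have accessed $a$ and $p$ would not have evicted it. Our copy would still be in \sM, and $e$ would be a hit. So $e$ is a directory miss.

Let $e$ be a load. After $e'$, either $p$ evicted $a$, or the version obtained at $e'$ died through another processor's store. Either event moves $p$ to \sI\ in the directory. The next access of $p$ to $a$ is a directory miss and is no later than $e$.
\end{proof}

\begin{lemma}\label{lem:syncs}
From a miss of $p$ up to, but excluding, its next miss, $p$ syncs at most once with each bank.
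\end{lemma}

\begin{proof}
A sync leaves the record fresh, and only a miss of $p$ clears that bit. If the record is deleted, the next request to that bank is a miss.
\end{proof}

\begin{lemma}\label{lem:reports}
In a session with $n$ syncs, the reports list at most $nA/(B\tau)$ groups in total.
\end{lemma}

\begin{proof}
Suppose $G$ is listed at sync $i$. Then some version of a line $a\in G$ died at a time $v\in(t_{i-1},t_i]$ after living at least $2^j$ ticks. By the choice of $j$ and by~\eqref{eq:mark}, its birth time $u$ satisfies
\[
0\le u\le t_i-2^j<\mk\le t_{i-\tau}.
\]
Hence $i-\tau\ge1$, and this version was current at the end of each of the syncs $i-\tau,\dots,i-1$. Charge the listing to the $\tau$ pairs $(a,i-\tau),\dots,(a,i-1)$. A pair determines the version, and the version determines both $G$ and $i$. So none of the $nA/B$ pairs is charged twice.
\end{proof}

\begin{lemma}\label{lem:young}
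A copy fetched by a miss is found young at no more than $4\tau w$ syncs before it is evicted or replaced by another miss.
\end{lemma}

\begin{proof}
This period lies within one session. Let the copy be fetched at sync $i_0$ and put $x_i=t_i-\wts$. For $i>i_0$, the numbers $x_i$ increase and lie in $[1,2^{w-1})$. At sync $i$, the minimality of $j$ and~\eqref{eq:mark} give $2^j\le2(t_i-t_{i-2\tau})$. If the copy is young at a sync $i>i_0+2\tau$, then
\[
x_{i-2\tau}\le x_{i-1}<2^j\le2(x_i-x_{i-2\tau}),
\]
so $x_i>\frac32x_{i-2\tau}$. In each residue class modulo $2\tau$, this happens at most $(w-1)/\log\frac32\le2(w-1)$ times. Adding the first $2\tau$ syncs gives at most $4\tau w$.
\end{proof}

\begin{proof}[Theorem~\ref{thm:upper} Proof]
Let $Q\le\dir(\sigma)$ be the number of misses. By Lemma~\ref{lem:syncs}, each bank sees at most $Q$ syncs. There are thus at most $BQ$ syncs, and by Lemma~\ref{lem:reports} at most $QA/\tau$ listed groups.

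A request that is not a sync renews a current copy in \sX\ and returns it to \sS. A flagged copy is not current, since its own $\wts$ is at most $\pts$. So this copy last entered \sX\ by being young. By Lemma~\ref{lem:young}, there are at most $4\tau wQ$ such requests.

There are at most $Q$ recalls and eviction write-backs. Each event counted here costs $O(1)$ words. The total is $O(Q(B+A/\tau+\tau w))=O(Q(B+\sqrt{Aw}))$.
\end{proof}

\subsection{Small Caches and Few Processors}

Two simpler variants cover the other terms of Theorem~\ref{thm:main}. Both drop the groups and $\dts$, so neither needs $A/B\ge w$. They change only the report and the test that expires copies at a sync. The proof of Theorem~\ref{thm:sc} applies whenever that test expires every \sS\ copy that has died since the previous sync. Lemmas~\ref{lem:count} and~\ref{lem:syncs} do not depend on the test.

\begin{lemma}\label{lem:variants}
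There are invalidation-free SC protocols with overheads $O(K)$ and $O(B+Nw/s)$.
\end{lemma}

\begin{proof}
For the first, send no report, and let a sync expire all \sS\ copies from its bank. A renewal leaves the copy in \sS\ and the record fresh. So each resident line is renewed at most once between consecutive misses of its processor.

For the second, divide the processors into $c=\lfloor s/(4w)\rfloor$ classes of size at most $\lceil N/c\rceil$. Each L2 line has a bit and a timestamp for each class, which takes at most $4w+c(w+1)\le s$ bits per line in all. A store miss stamps $\now$ on every class whose bit is set, and clears those bits. Every miss then sets the bit of the requester's class. At each sync except the first of a session, when there are no copies to check, the report lists the lines whose stamp for the requester's class exceeds $\pts$. Exactly the listed copies expire.

The class bit stays set from the fetch of a copy until its version dies. So every copy that has died since the previous sync is listed. Conversely, a listed copy is dead, so every request is a sync. Charge each stamping to the miss that set the bit. It is reported at most once to each member of the class, because the intervals $(\pts,\now]$ used by one processor at one bank are disjoint. The overhead is $O(B+\lceil N/c\rceil)$.
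\end{proof}

\begin{proof}[Theorem~\ref{thm:main}, Part 1 Proof]
If $A/B\ge w$, take the best protocol from Theorem~\ref{thm:upper} and Lemma~\ref{lem:variants}. Otherwise $K\le A<wB$, and the $O(K)$ protocol suffices.
\end{proof}

\section{Traffic Lower Bounds}\label{sec:lower}

Each lower bound uses a random workload $\sigma$. The overhead is at least the expected traffic divided by $\mathbb E[\dir(\sigma)]$. We bound the traffic for every fixed random string, so the protocol may be taken to be deterministic. All workloads below have at most $4N^2A^2<2^{w-1}$ operations.

The workloads proceed in rounds $t=1,2,\dots$ and share three features. Each address is stored to by only one processor. A store in round $t$ writes the value $t$. Each store is followed at once by an eviction, so no bank can query anyone but the requester. We call the store and its eviction together a \emph{write}.

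A prefix of a workload is a workload, so a load cannot return a value that has yet to be stored. Rules 1 and 2 also give the following fact.
\begin{equation}\label{eq:before}
\text{A load of $a$ that returns less than $t$ precedes, in $<_m$, every store of $t$ to $a$.}
\end{equation}

\subsection{Independent Banks}

\begin{proof}[Theorem~\ref{thm:main}, Part 2 Proof]
We may assume $B\ge2$. Let $k=\min\{K-1,\lfloor B/2\rfloor\}$ and choose addresses $x_1,\dots,x_k,y_1,\dots,y_k$ in different banks. First, processor $p$ loads every $y_j$ and processor $q$ loads every $x_i$. Each of $2k$ rounds then consists of one move, chosen uniformly from the following $2k$ moves.
\begin{itemize}
\item $P_i$: $p$ writes $x_i$ and loads $y_1,\dots,y_k$.
\item $Q_j$: $q$ writes $y_j$ and loads $x_1,\dots,x_k$.
\end{itemize}
A write causes one directory miss at once and at most one later, so $\dir(\sigma)\le6k$.

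Fix the configuration at the start of round $t$. Let $Y_i$ be the set of $j$ such that $P_i$ would contact the bank of $y_j$. Let $X_j$ be the set of $i$ such that $Q_j$ would contact the bank of $x_i$.

Suppose $j\notin Y_i$ and $i\notin X_j$. There are no pushes, so $P_i$ and $Q_j$ involve disjoint sets of components. If we run $P_i$ and then $Q_j$, both storing $t$, each behaves as it would alone. The loads of $y_j$ and $x_i$ both return less than $t$. By~\eqref{eq:before} and program order,
\[
\St(x_i)<_m\Ld(y_j)<_m\St(y_j)<_m\Ld(x_i)<_m\St(x_i),
\]
which is impossible.

Hence $\sum_i|Y_i|+\sum_j|X_j|\ge k^2$, and a round sends at least $k/2$ words in expectation. The overhead is at least $k^2/(6k)=\Omega(\min\{K,B\})$.
\end{proof}

\subsection{Storage Lemmas}

The remaining workloads give the L1s more sharing information than the banks can hold. We first choose the banks to use.

\begin{lemma}\label{lem:banks}
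If storage is scarce, some set of banks holds $A'$ addresses, where
\[
A'\ge N,\qquad A'\ge\mu^2/800,\qquad 400sA'\le NK .
\]
\end{lemma}

\begin{proof}
Let $Z=NK/(400s)$, so that $Z\ge2\max\{N,A/B\}$. Let $A'$ be the largest multiple of $A/B$ that is at most $\min\{A,Z\}$. Either $A'=A$ or $A'\ge Z/2$. The claims follow from $N\le A$ and $\mu^2\le\min\{A,KN/s\}$.
\end{proof}

Arrange $km$ \emph{data addresses} in $k$ rows of length $m$. A \emph{transversal} is a set with one address from each row. By the AM--GM inequality, a set of at most $km/2$ data addresses contains at most $(m/2)^k$ transversals.

There will be one \emph{writer} and $n$ \emph{readers}. Each reader $p$ has an independent uniform transversal $C_p$. In a \emph{warm-up}, each reader loads its transversal, which stays resident from then on.

\begin{lemma}\label{lem:guess}
Let $k\ge16$, and let $W$ be a random variable of entropy at most $nk/16$, with any dependence on $C_1,\dots,C_n$. For each $p$, let $F_p(W)$ be a family of at most $2^{-k/2}m^k$ transversals determined by $W$. Then $\sum_p\Pr[C_p\in F_p(W)]\le n/4$.
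\end{lemma}

\begin{proof}
Let $\alpha_p=\Pr[C_p\in F_p(W)]$. Conditioning on the indicator of this event gives $H(C_p\mid W)\le1+k\log m-\alpha_pk/2$. Since the $C_p$ are independent,
\[
\sum_p(\alpha_pk/2-1)\le\sum_pI(C_p;W)\le H(W)\le nk/16 .
\]
Hence $\sum_p\alpha_p\le n/8+2n/k\le n/4$.
\end{proof}

\subsection{Sequential Consistency}

Put $\Lambda=256\lambda w$. Part 3 follows from the next lemma by a choice of parameters.

\begin{lemma}\label{lem:core}
Suppose a set of banks has $S$ bits of state in total and holds at least $km+n$ addresses, where
\[
16\le k<K,\qquad 16\Lambda\le m\le n<N,\qquad nk\ge32S .
\]
Then every SC protocol has overhead at least $\min\{k,m/\Lambda\}/(40w)$.
\end{lemma}

\begin{proof}
Place the data addresses in these banks, together with a flag $f_p$ for each reader $p$. Set
\[
h=\lfloor2n/\Lambda\rfloor,\qquad \theta=\frac{h}{nk},\qquad d=\theta km=\frac{hm}{n},\qquad \ell=\frac{\min\{k,d\}}{4w}.
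\]
Then $h/n\le1/16$ and $16\le m/\Lambda\le d\le h$.

\medskip
\textbf{The workload.} After the warm-up there are $R=nk$ rounds. In round $t$, a new random set $D_t$ contains each data address independently with probability $\theta$. The writer writes the addresses of $D_t$ in increasing order. Then $h$ \emph{visits} follow, each for an independent uniform reader $p$. In a visit, the writer loads and evicts $f_p$. Then $p$ writes $f_p$ and loads the addresses of $C_p$.

The directory misses $nk$ times in the warm-up. Per round, it misses $2h$ times on flags and $d$ times in expectation on data stores. Every other miss can be charged to a distinct triple $(p,a,t)$ with $a\in C_p\cap D_t$. The expected number of these triples is $nk\theta=h$ per round. Therefore
\begin{equation}\label{eq:dir}
\mathbb E[\dir(\sigma)]\le nk+R(d+3h)\le5Rh .
\end{equation}

\textbf{A visit decides disjointness.} Consider the prefix that ends with the first visit of $p$ in round $t$. The writer's load of $f_p$ returns less than $t$. By~\eqref{eq:before}, it precedes the store of $t$ to $f_p$ in $<_m$. By program order, all the writer's stores then precede the loads of $C_p$ in this visit. So one of these loads returns $t$ if and only if $C_p\cap D_t\ne\emptyset$.

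\medskip
\textbf{What the rest of the system knows.} Fix a round $t$, a position $i\le h$, and the readers chosen for the first $i-1$ visits of that round. Call them the \emph{earlier visitors}. Let $W$ consist of their transversals and of the states, at the start of the round, of their L1s, the writer's L1 and the chosen banks. At that moment the writer has no resident address and each reader has $k$. The number of bits in $W$ is therefore at most
\[
S+\lambda w+h\bigl(\lambda w(k+1)+kw\bigr)\le S+4\lambda wkh\le nk/16 .
\]

Let $p$ be any other reader, and consider the execution in which $p$ makes visit $i$. Its \emph{transcript} is the sequence of words sent to or from $p$, from the start of the round to the end of this visit. Tag each word with its direction, its bank, whether it ends a message, and which of the $k+2$ operations of $p$ is in progress, if any. There are at most $4B(k+3)\le2^{w-1}$ tags. Call a transcript \emph{short} if it has at most $\ell$ words. The number of short transcripts is at most
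\begin{equation}\label{eq:short}
(2^{2w-1}+1)^{\ell}\le2^{2w\ell}=2^{\min\{k,d\}/2}.
\end{equation}

Readers that have not yet visited send nothing in this period. So the messages that $p$ receives are determined by $W$, $D_t$, the name $p$, and the tagged words that $p$ sends. Call a set $D$ \emph{compatible} with $(W,p,\pi)$ if the rest of the system reproduces the transcript $\pi$ when it starts from $W$, uses $D_t=D$, and receives from $p$ the words recorded in $\pi$. Let $U(W,p,\pi)$ be the union of all compatible sets.

If $\pi$ is the actual transcript and $C_p\cap D_t=\emptyset$, then
\begin{equation}\label{eq:rect}
D_t\subseteq U(W,p,\pi)\qquad\text{and}\qquad C_p\cap U(W,p,\pi)=\emptyset .
\end{equation}
The first claim holds because $D_t$ is compatible. For the second, keep all earlier rounds and replace $D_t$ by any compatible $D$. By induction on the messages, $p$ again has transcript $\pi$. It starts the round in the same state, so it returns the same values, none of which is $t$. Since a visit decides disjointness, $C_p\cap D=\emptyset$.

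\medskip
\textbf{Short transcripts are unlikely.} Now let $p$ be the uniformly random reader of visit $i$. It is independent of $W$, $D_t$ and the transversals. By~\eqref{eq:rect}, this is a first visit with more than $\ell$ words in its transcript unless one of four events occurs. In the last two, $p$ is not an earlier visitor.
\begin{enumerate}
\item $p$ is an earlier visitor. This has probability at most $h/n\le1/16$.

\item $C_p$ meets $D_t$. This has probability at most $k\theta\le1/16$.

\item For some short $\pi$, the set $U(W,p,\pi)$ has size at most $km/2$ and contains $D_t$. The set $D_t$ is independent of $(W,p)$. By~\eqref{eq:short} and $d\ge16$, this has probability at most
\[
2^{d/2}(1-\theta)^{km/2}\le(2/e)^{d/2}\le1/8 .
\]

\item For some short $\pi$, the set $U(W,p,\pi)$ has size greater than $km/2$ and avoids $C_p$. For each $p$, this places $C_p$ in a family determined by $W$, of size at most $2^{k/2}(m/2)^k=2^{-k/2}m^k$. By Lemma~\ref{lem:guess}, it has probability at most $1/4$.
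\end{enumerate}
These bounds sum to $1/2$. Transcripts of different first visits share no words, because they belong to different readers or different rounds. The expected traffic is thus at least $Rh\ell/2$. By~\eqref{eq:dir}, the overhead is at least $\ell/10\ge\min\{k,m/\Lambda\}/(40w)$.
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}, Part 3 Proof]
Overhead is at least $1$, so we may assume $\mu\ge16000\Lambda$. Take the banks of Lemma~\ref{lem:banks}, which have $S=sA'$ bits. Set
\[
n=\lfloor N/2\rfloor,\qquad k=\bigl\lceil\max\{\mu/4,\;96sA'/N\}\bigr\rceil,\qquad m=\lfloor\mu/1000\rfloor .
\]
Then $16\Lambda\le m\le n$, and $n\ge N/3$ gives $nk\ge32S$. From $400sA'\le NK$ we get $16\le k\le K/4+1<K$. Also $k\le\max\{\mu/3,\,97sA'/N\}$ and $\mu\le N/s$, so
\[
km\le\max\{\mu^2/3000,\;97A'/1000\}\le A'/2 .
\]
As $n\le A'/2$, the banks hold enough addresses. Lemma~\ref{lem:core} gives overhead $\Omega(\mu/w^2)$.
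\end{proof}

\subsection{Linearizability}

A linearizable protocol must inform a reader of a store even if that reader never misses. This costs more.

\begin{proof}[Theorem~\ref{thm:main}, Part 4 Proof]
The upper bound comes from the coarse-vector directory~\cite{gupta}. Divide the processors evenly into $\lfloor s/2\rfloor$ classes and keep one bit per line and class. A store miss pushes invalidations to all marked classes and clears their bits. Every miss then marks the requester's class. The misses are those of the full-map directory, and each mark causes $O(1+N/s)$ pushes.

For the lower bound, we may assume $N/s\ge200\lambda$. Take the banks of Lemma~\ref{lem:banks} and set
\[
n=\lfloor N/2\rfloor,\qquad k=\lceil96sA'/N\rceil,\qquad m=\lfloor A'/k\rfloor .
\]
Then $16\le k<K$ and $m\ge N/(194s)$. After the warm-up, run $R=nk$ rounds. In each, the writer writes one uniformly random data address, and then every reader loads its transversal. The directory has at most $R(2+n/m)$ misses in expectation.

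Fix a round $t$. Let $W$ be the state of the chosen banks and the writer's L1 at its start. It has $sA'+\lambda w\le2sA'\le nk/16$ bits. Let $U_p(W)$ be the set of data addresses whose write would cause a push to $p$. Say that $p$ \emph{polls} if, from its state at the start of the round and without receiving a push, it would send a message while loading $C_p$.

If $p$ does not poll, then $C_p\subseteq U_p(W)$. Otherwise, let the writer write some $a\in C_p\setminus U_p(W)$, and let $p$ load $C_p$ immediately afterwards. It returns the same values as it would without the write, which violates linearizability.

A reader that polls sends or receives a word in this round. A reader with $|U_p(W)|>km/2$ receives a push with probability at least $1/2$. For any other reader, $C_p$ is one of at most $(m/2)^k$ transversals determined by $W$. By Lemma~\ref{lem:guess}, there are at most $n/4$ such readers in expectation. A round therefore costs at least $3n/8$ words in expectation, and the overhead is at least
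\[
\frac{3n/8}{2+n/m}\ge\frac{\min\{n,m\}}{8}=\Omega(N/s).\qedhere
\]
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is on Tardis itself~\cite{tardis,proof,tardis2}. From it we take the two-level system, the use of $\wts$ to recognize an unchanged line, and a memory order that combines logical and physical time. Those papers prove correctness and measure traffic on benchmarks. Limited pointers~\cite{agarwal} and coarse vectors~\cite{gupta} are the classical ways to trade directory bits for traffic. Theorem~\ref{thm:main} shows that coarse vectors are worst-case optimal among linearizable protocols in our model when storage is scarce.

Several ingredients of the aging protocol have precedents. Delaying invalidations while preserving sequential consistency appears in lazy caching~\cite{afek} and in the work of Mizuno, Raynal and Zhou~\cite{mizuno}. Expiring shared copies on a miss is a form of self-invalidation, as in TSO-CC~\cite{elver}. Barbar\'a and Imieli\'nski~\cite{barbara} introduced invalidation reports from stateless servers, and Wu, Yu and Chen~\cite{wu} validate groups of items while treating recently updated items separately. Volume leases~\cite{yin} renew many copies at once. Web caches use the age of an object to decide how often to check it~\cite{gwertzman}. What is new here, to our knowledge, is the table of death times indexed by lifespan, the age threshold set by the requester's own syncs, and the resulting guarantee on every workload.

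Competitive analysis of coherence began with snoopy caching~\cite{karlin} and continued with distributed data management~\cite{bartal}. That work asks which copies to keep when the future is unknown. Here the workload fixes the resident lines, and the cost arises because the L2 does not know them or may not contact their holders.

The cycle in Part 2 of Theorem~\ref{thm:main} is the one behind the latency bounds of Lipton and Sandberg~\cite{lipton} and of Attiya and Welch~\cite{attiya}. The latter separate sequential consistency from linearizability by response time, while our separation is in traffic at a given storage size. The case split on $|U|$ in Lemma~\ref{lem:core} follows the idea of the disjointness bound of Babai, Frankl and Simon~\cite{bfs} for product distributions. Our proof must also account for what the L2 has learned in earlier rounds and what other caches can tell it.

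\section{Conclusion}\label{sec:conclusion}

When storage is scarce, we have determined the worst-case traffic of invalidation-free sequential consistency in our model, up to factors polynomial in the word size. No per-line lease policy removes the bad cases of Tardis. A constant number of timestamps per line, pooled within banks, reduces the overhead to about $B+\sqrt A$.

Three questions remain. One is to close the gap in $w$. Another is whether pushes help when $B$, $K$ and $N/s$ all exceed $\sqrt A$. The third is whether L1s with much more state than their resident lines require can beat the square-root bound. It would also be useful to specify the aging protocol at the level of message buffers and to measure it on real programs.

\begin{thebibliography}{99}

\bibitem{afek} Y.~Afek, G.~Brown, and M.~Merritt. Lazy caching. \emph{ACM TOPLAS}, 15(1), 1993.

\bibitem{agarwal} A.~Agarwal, R.~Simoni, J.~Hennessy, and M.~Horowitz. An evaluation of directory schemes for cache coherence. In \emph{ISCA}, 1988.

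\bibitem{attiya} H.~Attiya and J.~L. Welch. Sequential consistency versus linearizability. \emph{ACM TOCS}, 12(2), 1994.

\bibitem{bfs} L.~Babai, P.~Frankl, and J.~Simon. Complexity classes in communication complexity theory. In \emph{FOCS}, 1986.

\bibitem{barbara} D.~Barbar\'a and T.~Imieli\'nski. Sleepers and workaholics: Caching strategies in mobile environments. In \emph{SIGMOD}, 1994.

\bibitem{bartal} Y.~Bartal, A.~Fiat, and Y.~Rabani. Competitive algorithms for distributed data management. In \emph{STOC}, 1992.

\bibitem{censier} L.~M. Censier and P.~Feautrier. A new solution to coherence problems in multicache systems. \emph{IEEE Transactions on Computers}, C-27(12), 1978.

\bibitem{elver} M.~Elver and V.~Nagarajan. TSO-CC: Consistency directed cache coherence for TSO. In \emph{HPCA}, 2014.

\bibitem{gupta} A.~Gupta, W.-D. Weber, and T.~Mowry. Reducing memory and traffic requirements for scalable directory-based cache coherence schemes. In \emph{ICPP}, 1990.

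\bibitem{gwertzman} J.~Gwertzman and M.~Seltzer. World-Wide Web cache consistency. In \emph{USENIX Annual Technical Conference}, 1996.

\bibitem{sci} D.~V. James, A.~T. Laundrie, S.~Gjessing, and G.~S. Sohi. Distributed-directory scheme: Scalable Coherent Interface. \emph{IEEE Computer}, 23(6), 1990.

\bibitem{karlin} A.~R. Karlin, M.~S. Manasse, L.~Rudolph, and D.~D. Sleator. Competitive snoopy caching. \emph{Algorithmica}, 3, 1988.

\bibitem{lamport} L.~Lamport. How to make a multiprocessor computer that correctly executes multiprocess programs. \emph{IEEE Transactions on Computers}, C-28(9), 1979.

\bibitem{lipton} R.~J. Lipton and J.~S. Sandberg. PRAM: A scalable shared memory. Technical report, Princeton University, 1988.

\bibitem{mizuno} M.~Mizuno, M.~Raynal, and J.~Z. Zhou. Sequential consistency in distributed systems. In \emph{Theory and Practice in Distributed Systems}, LNCS 938, 1995.

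\bibitem{wu} K.-L. Wu, P.~S. Yu, and M.-S. Chen. Energy-efficient caching for wireless mobile computing. In \emph{ICDE}, 1996.

\bibitem{yin} J.~Yin, L.~Alvisi, M.~Dahlin, and C.~Lin. Using leases to support server-driven consistency in large-scale systems. In \emph{ICDCS}, 1998.

\bibitem{tardis} X.~Yu and S.~Devadas. Tardis: Time traveling coherence algorithm for distributed shared memory. In \emph{PACT}, 2015. arXiv:1501.04504.

\bibitem{tardis2} X.~Yu, H.~Liu, E.~Zou, and S.~Devadas. Tardis 2.0: Optimized time traveling coherence for relaxed consistency models. In \emph{PACT}, 2016. arXiv:1511.08774.

\bibitem{proof} X.~Yu, M.~Vijayaraghavan, and S.~Devadas. A proof of correctness for the Tardis cache coherence protocol. arXiv:1505.06459, 2015.

\end{thebibliography}

\end{document}
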